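# Dominance with state-dependent storages: slow manifolds from volume contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that is $p$-dominant with a constant quadratic storage has $p$-dimensional asymptotic behavior. We study what remains of this principle when the storage is an arbitrary bounded function of the state. The setting is a globally Lipschitz $C^1$ vector field on $\mathbb R^n$ that is strictly $p$-dominant with a constant rate $\lambda\ge0$. We prove that the set where the vector field lies in the dominant distribution tracks every solution exponentially. This set is either a contractible $p$-dimensional manifold or has Hausdorff dimension at least $p+1$. The first case holds if the Jacobian is uniformly continuous and $(p+1)$-dimensional volumes contract at a rate greater than $n\lambda$. For bounded nonlinearities, $n$ can be replaced by the number of slow modes of the linear part. For $p=2$, these conditions give a Poincaré–Bendixson theorem in every dimension, however the cones turn with the state. The volume condition cannot be dropped: we construct a $2$-dominant system on $\mathbb R^3$ that is linear outside a ball and has a horseshoe.

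## I. Introduction

Dominance theory certifies low-dimensional behavior by an inequality on the linearized flow. Forni and Sepulchre [1] showed that if a constant quadratic form with $p$ negative eigenvalues satisfies a strict dissipation inequality, then the flow on each compact $\omega$-limit set is equivalent to a flow in $\mathbb R^p$. Multistability corresponds to $p=1$ and oscillations to $p=2$. They left open the case of a state-dependent storage $P(x)$.

The question matters because a constant storage is tied to a choice of coordinates. In contraction analysis, the case $p=0$, one passes freely to state-dependent metrics: the length of a curve contracts, hence so does the distance between its endpoints. For $p>0$ this argument is not available. The proof in [1] integrates the dissipation inequality along straight segments, which requires the same cone at every point.

The difficulty is not only technical. On its trapping region, a geometric Lorenz attractor has a two-dimensional dominant distribution, and its transverse contraction can be as strong as one wishes [2]. Yet it is chaotic. A compact set with such a splitting lies in a locally invariant manifold tangent to the dominant distribution exactly when no strong stable leaf meets it twice [3]. This is a condition on pairs of solutions, and it is the recognized obstacle to constructing inertial manifolds from the linearized flow alone [4, Sections 1.2–1.3].

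This paper removes the obstacle for globally Lipschitz systems on $\mathbb R^n$ by a condition on the linearized flow. The storage is only required to be bounded, and the rate $\lambda\ge0$ is constant. We obtain three results.

1. The *slow set*, on which the vector field belongs to the dominant distribution, tracks every solution. It is either a contractible $p$-manifold or has dimension at least $p+1$. No intermediate dimension occurs (Theorem 1).
2. Contraction of $(p+1)$-volumes, with a margin proportional to $\lambda$ and a uniformly continuous Jacobian, excludes the second case (Theorem 2). For instance, a globally Lipschitz system on $\mathbb R^3$ that is strictly $2$-dominant and satisfies $\sup\operatorname{div}f<-3\lambda$ has planar asymptotic dynamics.
3. Without a volume condition, $2$-dominance allows chaos, even for a system that is linear outside a ball (Theorem 3).

The main idea is to use the vector field itself in place of straight segments. The vector field is invariant under the linearized flow, and so are its transient and dominant components. The integral curves of the two components are related by the flow, and the Lipschitz bound lets each curve control the speed of the other. As a result, the transient component carries every point to the slow set along a curve of finite length. This passes the connectivity of $\mathbb R^n$, both local and global, to the slow set.

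Section II defines dominance with state-dependent storages. Section III states the results, which are proved in Sections IV and V. Section VI discusses earlier work. Section VII gives tests and an example, and Section VIII treats interconnections.

## II. Dominance with a state-dependent storage

Throughout the paper we consider

$$\dot x=f(x),\qquad x\in\mathbb R^n,\qquad f\in C^1,\quad |\partial f(x)|\le L\ \text{ for all }x, \tag{1}$$

with $L>0$. Its flow $\psi^t$ is defined for all $t\in\mathbb R$. A symmetric matrix has *inertia $p$* if it has $p$ negative and $n-p$ positive eigenvalues. For a matrix function $P$, we write $\dot P(x)=\frac d{dt}P(\psi^t(x))|_{t=0}$.

**Definition 1.** System (1) is *strictly $p$-dominant with rate $\lambda\in\mathbb R$* if there are $\varepsilon>0$ and a bounded continuous symmetric matrix function $P$, continuously differentiable along solutions and of inertia $p$ at every point, such that

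$$\dot P(x)+\partial f(x)^TP(x)+P(x)\partial f(x)+2\lambda P(x)\le-\varepsilon I\qquad\forall x\in\mathbb R^n. \tag{2}$$

For constant $P$ and $\lambda\ge 0$, this is the definition of [1]. Negative rates will only serve to bound growth. The following equivalence is classical in substance [5], [6]. We include a proof because the uniformity of the constants is essential.

**Proposition 1.** System (1) is strictly $p$-dominant with rate $\lambda$ if and only if there is a splitting $\mathbb R^n=\mathcal H_x\oplus\mathcal V_x$, invariant under $\partial\psi^t$ and with $\dim\mathcal H_x=p$, whose projections satisfy

$$|\partial\psi^t(x)\Pi^v_x|\le Ce^{-(\lambda+\gamma)t},\qquad|\partial\psi^{-t}(x)\Pi^h_x|\le Ce^{(\lambda-\gamma)t} \tag{3}$$

for some $C,\gamma>0$, all $x$ and all $t\ge0$. The splitting is unique and continuous.

*Proof.* Put $z(t)=e^{\lambda t}\partial\psi^t(x)\delta x$ and $V(t)=z(t)^TP(\psi^t(x))z(t)$. Then (2) reads $\dot V\le-\varepsilon|z|^2$.

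[$\Rightarrow$] Let $M=\sup|P|$ and $c=\varepsilon/(2L+2|\lambda|)$. Pull back a maximal positive subspace of $P(\psi^T(x))$ to $x$, and let $T\to\infty$ along a subsequence. This gives a subspace $\mathcal V_x$ of dimension $n-p$ on which $V(t)\ge0$ for all $t$. On this subspace,

$$V(t)\ge\varepsilon\int_t^\infty|z|^2\ge c|z(t)|^2,\qquad\dot V\le-(\varepsilon/M)V.$$

Hence $z$ decays uniformly in forward time, with rate $\gamma=\varepsilon/2M$. Reversing time gives a subspace $\mathcal H_x$ of dimension $p$ on which $V(t)\le-c|z(t)|^2$ and $z$ decays uniformly in backward time.

The two subspaces are complementary. They consist exactly of the vectors for which $z$ is bounded in forward and in backward time, respectively, so they are unique and invariant. The sign conditions on $V$ are closed in $(x,\delta x)$, so uniqueness implies continuity. For unit vectors $v\in\mathcal V_x$ and $h\in\mathcal H_x$,

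$$2c\le v^TPv-h^TPh\le2M|v-h|.$$

The projections are therefore uniformly bounded, and (3) follows.

[$\Leftarrow$] Define $P$ by

$$\delta x^TP(x)\delta x=\int_{-T}^0|z(t)|^2dt-\int_0^T|z(t)|^2dt. \tag{4}$$

Then $\dot V=2|z(t)|^2-|z(t-T)|^2-|z(t+T)|^2$. By (3),

$$|z(t)|^2\le2C^2e^{-2\gamma T}\big(|z(t-T)|^2+|z(t+T)|^2\big),$$

so $\dot V\le-|z|^2$ for large $T$. On $\mathcal V_x$, the value $V(t)$ tends to $0$ as $t\to+\infty$, so $P(x)$ is positive definite there. Likewise it is negative definite on $\mathcal H_x$. $\square$

The proofs of Theorems 1 and 2 use only (3). They therefore apply to any certificate of this splitting, quadratic or not.

## III. Asymptotic behavior of dominant systems

Write $f=f^h+f^v$, where $f^h(x)=\Pi^h_xf(x)$ and $f^v(x)=\Pi^v_xf(x)$. The *slow set* is

$$\mathcal S=\{x\mid f(x)\in\mathcal H_x\}=\{x\mid f^v(x)=0\}.$$

**Theorem 1.** Let (1) be strictly $p$-dominant with rate $\lambda\ge0$, where $1\le p\le n-1$.

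1. The slow set is nonempty, closed, connected and invariant. A point $x$ belongs to $\mathcal S$ if and only if $|\psi^{-t}(x)|=O(e^{\lambda t})$ as $t\to+\infty$.
2. There is a constant $K$ such that, for every $x$, some $w\in\mathcal S$ satisfies
$$|\psi^t(x)-\psi^t(w)|\le Ke^{-(\lambda+\gamma)t}|f(x)|\qquad\forall t\ge0.$$
In particular, $\mathcal S$ contains every $\omega$-limit set.
3. Exactly one of the following holds.
   - **(a)** $\mathcal S$ is a contractible, properly embedded $C^1$ submanifold of dimension $p$, and $T_x\mathcal S=\mathcal H_x$ for all $x\in\mathcal S$.
   - **(b)** Some linear map $\mathbb R^n\to\mathbb R^{p+1}$ sends $\mathcal S$ onto a set with nonempty interior. In particular, $\mathcal S$ has Hausdorff dimension at least $p+1$.

In case (a), $\mathcal S$ is a global slow manifold, and the restriction of (1) to $\mathcal S$ is an exact reduced model of order $p$. By part 3, it suffices to show that $\mathcal S$ has zero $(p+1)$-dimensional measure in order to obtain this manifold.

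Let $\sigma_1\ge\dots\ge\sigma_n$ denote singular values, and put $\omega_k=\sigma_1\cdots\sigma_k$.

**Theorem 2.** Under the assumptions of Theorem 1, suppose that $\partial f$ is uniformly continuous or that $p=n-1$. Let $d=n$. If $f(x)-Ax$ is bounded for some matrix $A$, one may instead let $d$ be the number of eigenvalues of $A$ with real part at least $-\lambda$, counted with multiplicity. If

$$\omega_{p+1}(\partial\psi^t(x))\le C_1e^{-\delta t}\quad\forall x,\ \forall t\ge0,\qquad\text{with }\delta>d\lambda, \tag{5}$$

then alternative (a) holds.

Condition (5) involves neither $P$ nor its derivatives. If the nonlinearity is bounded and the linear part has $p$ slow modes, the margin is $p\lambda$, whatever the order $n$.

**Corollary 1.** Under the assumptions of Theorem 2, let $\Omega$ be the $\omega$-limit set of a bounded solution.

- If $p=1$, then $\Omega$ is a fixed point.
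- If $p=2$ and $\Omega$ contains no fixed point, then $\Omega$ is a closed orbit.
- If $p=2$ and $\Omega$ contains a finite, nonzero number of fixed points, then it consists of these points and of orbits connecting them.

*Proof.* By part 2 of Theorem 1, $\Omega$ is the $\omega$-limit set of a bounded solution in $\mathcal S$. A contractible $C^1$ manifold of dimension $p\le2$ is diffeomorphic to $\mathbb R^p$. The flow on $\mathcal S$ is thus that of a continuous vector field on the line or the plane, with unique solutions. The first claim is immediate. The others are the Poincaré–Bendixson theorem [7, Chapter VII]. $\square$

Volume contraction alone does not give Corollary 1, as the Lorenz attractor shows. Neither does dominance alone.

**Theorem 3.** For every $\eta\in(0,1)$ there is a $C^\infty$ vector field on $\mathbb R^3$ with the following properties.

1. It coincides with a Hurwitz linear field outside a ball. It has exactly one fixed point, which is unstable.
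2. It is strictly $2$-dominant with every rate $\lambda\in(\eta,1)$, with a $C^\infty$ storage that is constant outside a ball.
3. It satisfies $\det\partial\psi^t(x)\le C_1e^{\eta t}$ for all $x$ and all $t\ge0$.
4. One of its $\omega$-limit sets is the suspension of a horseshoe, and its slow set has nonempty interior.

Hence no bound on the ratio of two admissible rates can replace (5). Moreover, as $\lambda\to0$, the threshold on $\delta$ in (5) tends to $0$, and this limiting value cannot be lowered.

## IV. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $\partial\psi^t(x)f(x)=f(\psi^t(x))$ and the splitting is invariant, both components of $f$ are invariant:

$$\partial\psi^t(x)f^v(x)=f^v(\psi^t(x)),\qquad\partial\psi^t(x)f^h(x)=f^h(\psi^t(x)). \tag{6}$$

They are continuous and have at most linear growth. It follows that $\mathcal S$ is closed and invariant.

**Backward growth.** If $x\in\mathcal S$, then $|f(\psi^{-t}(x))|\le Ce^{(\lambda-\gamma)t}|f(x)|$ by (3). Integrating, and using $\lambda\ge0$, we get

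$$|\psi^{-t}(x)-x|\le C\gamma^{-1}e^{\lambda t}|f(x)|\qquad\forall x\in\mathcal S,\ \forall t\ge0. \tag{7}$$

Conversely, suppose $|\psi^{-t}(x)|=O(e^{\lambda t})$. Then $|f(\psi^{-t}(x))|=O(e^{\lambda t})$, and

$$|f^v(x)|\le Ce^{-(\lambda+\gamma)t}|f(\psi^{-t}(x))|\to0.$$

This proves the characterization in part 1.

Call a $C^1$ curve *horizontal* if it is tangent to $\mathcal H$. The image under $\psi^{-t}$ of a compact horizontal arc has length $O(e^{\lambda t})$. The characterization therefore gives

$$\text{a horizontal curve that meets }\mathcal S\text{ is contained in }\mathcal S. \tag{8}$$

**Fast curves have finite length.** Call a solution $\xi:[0,\infty)\to\mathbb R^n$ of $\xi'=f^v(\xi)$ a *fast curve*. By Peano's theorem and linear growth, a fast curve starts at every point, and every solution on a finite interval extends to one. We do not assume uniqueness.

Let $\xi$ be a fast curve from $x$, and put $\zeta(s)=\psi^{-s}(\xi(s))$. By (6),

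$$\zeta'=-f(\zeta)+f^v(\zeta)=-f^h(\zeta).$$

Using (6) again, we express the velocity of each curve through the other:

$$\xi'=\partial\psi^s(\zeta)\,\Pi^v_\zeta f(\zeta),\qquad\zeta'=-\partial\psi^{-s}(\xi)\,\Pi^h_\xi f(\xi).$$

Put $a(s)=|f(\xi(s))|$ and $b(s)=e^{-\lambda s}|f(\zeta(s))|$. Then (3) gives

$$|\xi'|\le Ce^{-\gamma s}b,\qquad e^{-\lambda s}|\zeta'|\le Ce^{-\gamma s}a.$$

The functions $a$ and $b$ are locally Lipschitz. Since $|\partial f|\le L$ and $\lambda\ge0$, almost everywhere

$$(a+b)'\le LCe^{-\gamma s}(a+b).$$

The coefficient is integrable, so $a+b\le2e^{LC/\gamma}|f(x)|$. With $K_0=2Ce^{LC/\gamma}$, we obtain the central estimate

$$|\xi'(s)|\le K_0e^{-\gamma s}|f(x)|\qquad\forall s\ge0. \tag{9}$$

Thus $\xi$ has length at most $K_0|f(x)|/\gamma$ and converges to a point $w$. By (9), $f^v(w)=0$, so $w\in\mathcal S$. In particular, $\mathcal S$ is nonempty. Since $\xi$ is tangent to $\mathcal V$, the map $\psi^t$ multiplies its length by at most $Ce^{-(\lambda+\gamma)t}$. This proves part 2.

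If $x\in\mathcal S$, the horizontal curve $\zeta$ stays in $\mathcal S$ by (8). Then so does $\xi(s)=\psi^s(\zeta(s))$, and $\xi'=0$. Hence

$$\text{a fast curve that starts in }\mathcal S\text{ is constant.} \tag{10}$$

**Deformation onto the slow set.** For a compact set $\mathcal A$, let $\widehat{\mathcal A}$ be the closure of the union of all fast curves starting in $\mathcal A$. It is compact by (9). We need two facts.

*(F1) For every $\rho>0$ there is a homotopy $r_s:\mathcal A\to\mathbb R^n$, $s\in[0,1]$, starting from the inclusion, such that $r_1(\mathcal A)$ lies within distance $\rho$ of $\mathcal S\cap\widehat{\mathcal A}$, and $|r_s(x)-x|<\rho$ for all $x\in\mathcal A\cap\mathcal S$ and all $s$.*

By (9), choose $T$ so that, at time $T$, every fast curve from $\mathcal A$ is within $\rho/2$ of its limit. That limit lies in $\mathcal S\cap\widehat{\mathcal A}$. Mollification gives smooth fields $g_j$ that converge to $f^v$ locally uniformly and share a linear growth bound. Let $r_s$ be the time-$sT$ map of $g_j$.

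Suppose one of the two properties fails for infinitely many $j$. By the Arzelà–Ascoli theorem, a subsequence of the offending trajectories converges uniformly on $[0,T]$ to a fast curve. This curve starts in $\mathcal A$ in the first case and in $\mathcal A\cap\mathcal S$ in the second. This contradicts the choice of $T$ or (10), respectively.

*(F2) Let $w\in\mathcal S$ and $\rho>0$. Every fast curve that starts sufficiently close to $w$ stays within distance $\rho$ of $w$.*

By (9), there is $T$ such that fast curves starting within distance $1$ of $w$ have length less than $\rho/2$ after time $T$. On $[0,T]$, fast curves whose initial points tend to $w$ converge uniformly to the constant $w$, by Arzelà–Ascoli and (10). This proves (F2).

Now let $x_1,x_2\in\mathcal S$, and apply (F1) to the segment $\mathcal A=[x_1,x_2]$. As $\rho\to0$, a subsequence of the paths $r_1(\mathcal A)$ converges in the Hausdorff metric. Its limit is a compact connected subset of $\mathcal S\cap\widehat{\mathcal A}$ that contains $x_1$ and $x_2$. So $\mathcal S$ is connected, which completes part 1. Together with (F2), this also gives:

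*(F3) Let $\mathcal U$ be a neighborhood of $w\in\mathcal S$. Any two points of $\mathcal S$ sufficiently close to $w$ lie in a compact connected subset of $\mathcal S\cap\mathcal U$.*

**Local structure.** Fix $w\in\mathcal S$ and use coordinates $x=w+y+z$, with $y\in\mathcal H_w$ and $z\in\mathcal V_w$. Put $Q_\rho=\{|y|\le\rho,\ |z|\le\rho\}$. Choose $\rho$ so that, on $Q_{4\rho}$, the space $\mathcal H_x$ is the graph of a linear map $\Theta(x):\mathcal H_w\to\mathcal V_w$ with $|\Theta(x)|\le1$. The map $\Theta$ is continuous.

Given $(y,z)\in Q_\rho$ and $|y^*|\le\rho$, a *lift from $(y,z)$ to $y^*$* is a solution on $[0,1]$ of

$$y(s)=y+s(y^*-y),\qquad z'(s)=\Theta(y(s),z(s))(y^*-y),\qquad z(0)=z. \tag{11}$$

Lifts exist by Peano's theorem. They move $z$ by at most $|y^*-y|$, and so they stay in $Q_{3\rho}$. They are horizontal, so by (8) a lift that starts in $\mathcal S$ stays in $\mathcal S$. There are two cases.

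*Case 1: for some $\rho'\le\rho$, no two points of $\mathcal S\cap Q_{\rho'}$ have the same coordinate $y$.*

Lifting from $w$ shows that, for $|y|\le\rho'/3$, there is exactly one point $(y,g(y))$ in $\mathcal S\cap Q_{\rho'}$, and that $|g(y)|\le|y|$. A lift from this point to any $y^*$ with $|y^*|\le\rho'/3$ stays in $\mathcal S\cap Q_{\rho'}$, hence in the graph of $g$. Therefore

$$g(y^*)-g(y)=\int_0^1\Theta\big(y(s),g(y(s))\big)(y^*-y)\,ds.$$

So $g$ is Lipschitz, and then $C^1$ with $\partial g(y)=\Theta(y,g(y))$. Near $w$, the set $\mathcal S$ is a $C^1$ manifold tangent to $\mathcal H$.

*Case 2: arbitrarily close to $w$, the set $\mathcal S$ contains distinct points $x_1=(y_0,z_1)$ and $x_2=(y_0,z_2)$.*

By (F3), choose such a pair, with $|y_0|<\rho$, in a compact connected set $Z\subset\mathcal S\cap Q_\rho$. Put

$$D=|z_2-z_1|,\qquad\ell(y,z)=(z_2-z_1)^T(z-z_1)/D,$$

so that $\ell(x_1)=0$ and $\ell(x_2)=D$. We claim that the image of $\mathcal S$ under the affine map $x\mapsto(y,\ell)$ contains every $(y^*,c)$ with

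$$|y^*|<\rho,\qquad|y^*-y_0|<D/3,\qquad D/3<c<2D/3. \tag{12}$$

Approximate $\Theta$ uniformly on $Q_{3\rho}$ by smooth maps $\Theta_j$ with $|\Theta_j|\le1$. With $\Theta_j$ in place of $\Theta$, the endpoint of (11) is a continuous function $E_j$ of the initial point. We have

$$\ell(E_j(x_1))<D/3,\qquad\ell(E_j(x_2))>2D/3.$$

Since $Z$ is connected, $\ell\circ E_j=c$ at some point of $Z$. A subsequence of the corresponding curves converges uniformly to a lift for $\Theta$. This lift starts in $Z\subset\mathcal S$, so it ends in $\mathcal S$, at a point where $(y,\ell)=(y^*,c)$. The claim follows. The set (12) is open and nonempty in $\mathcal H_w\times\mathbb R$, so (b) holds.

**Contractibility.** Suppose Case 1 holds at every point. Then the closed set $\mathcal S$ is a properly embedded $C^1$ manifold of dimension $p$. Its linear images in $\mathbb R^{p+1}$ have measure zero, so (b) fails.

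Let $\pi$ be a retraction of an open neighborhood of $\mathcal S$ onto $\mathcal S$. Given a continuous map $q$ from a sphere into $\mathcal S$, extend it to a map $\bar q$ from the ball into $\mathbb R^n$. Apply (F1) to the image of $\bar q$. For small $\rho$, the maps $\pi\circ r_s\circ q$ form a homotopy in $\mathcal S$ from $q$ to $\pi\circ r_1\circ q$. The latter extends over the ball as $\pi\circ r_1\circ\bar q$. All homotopy groups of $\mathcal S$ therefore vanish, and $\mathcal S$ is contractible by Whitehead's theorem. $\blacksquare$

*Proof of Theorem 2.* Let $B_R$ be the ball of radius $R$ centered at the origin.

**Size at infinity.** The set $\mathcal S\cap B_R$ can be covered by $O(R^d)$ unit balls as $R\to\infty$. This is clear for $d=n$.

Suppose $g(x)=f(x)-Ax$ is bounded. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with real part less than $-\lambda$. For $x\in\mathcal S$,

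$$\Pi x=e^{At}\Pi\psi^{-t}(x)+\int_0^te^{As}\Pi g(\psi^{-s}(x))\,ds.$$

By (7), the first term tends to zero as $t\to\infty$. The integral is bounded uniformly in $x$ and $t$. Hence $\mathcal S$ lies within a bounded distance of the $d$-dimensional space $\ker\Pi$, which gives the cover.

Now fix $R$. By (7) and invariance, there is $R'$ such that

$$\mathcal S\cap B_R\subset\psi^t\big(\mathcal S\cap B_{R'e^{\lambda t}}\big)\qquad\forall t\ge0. \tag{13}$$

If $p=n-1$, then (5) and (13) bound the volume of $\mathcal S\cap B_R$ by $O(e^{(d\lambda-\delta)t})$. So $\mathcal S$ has measure zero, and (b) is excluded.

**Covering estimate.** For general $p$, we use the covering argument of Douady and Oesterlé [8]. Put $k=p+1$ and $\Psi=\psi^T$. The derivative $\partial\Psi$ is uniformly continuous, and its singular values are at least $e^{-LT}$. Choose $r_0\in(0,1]$ so that

$$|\Psi(x')-\Psi(x)-\partial\Psi(x)(x'-x)|\le e^{-LT}|x'-x|\qquad\text{if }|x'-x|\le r_0.$$

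The image of a ball with center $x$ and radius $r\le r_0$ lies in a rectangular box with half-sides $2\sigma_ir$, where $\sigma_i=\sigma_i(\partial\Psi(x))$. This box is covered by at most $2^p\sigma_1\cdots\sigma_p/\sigma_k^p$ balls of radius $r'=2\sqrt n\,\sigma_kr$. The sum of the $k$-th powers of their radii is at most $c_nC_1e^{-\delta T}r^k$, where $c_n=2^p(2\sqrt n)^k$.

We have $\sigma_k^k\le\omega_k\le C_1e^{-\delta T}$. So we can fix $T$ large enough that $r'\le r$ and

$$\vartheta:=c_nC_1e^{-(\delta-d\lambda)T}<1.$$

Cover $\mathcal S\cap B_{R'e^{\lambda mT}}$ by $O(e^{d\lambda mT})$ balls of radius $r_0$, and apply the estimate $m$ times. By (13), this produces a cover of $\mathcal S\cap B_R$ by balls whose radii satisfy $\sum r_i^k=O(\vartheta^m)$. Letting $m\to\infty$ shows that every linear image of $\mathcal S$ in $\mathbb R^k$ has measure zero. This excludes (b). $\blacksquare$

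## V. Proof of Theorem 3

We insert a chaotic block into an elementary flow on $\mathbb R^3$. The block is a variant of Smale's derived-from-Anosov construction, and the transverse gluing follows the idea of Franks and Williams [9].

Let

$$G=\begin{bmatrix}2&1\\1&1\end{bmatrix},$$

with eigenvalues $e^{\pm\mu}$, $\mu>0$. We prove the theorem with $\mu$ in place of $1$ and with $0<\eta<\mu$. Rescaling time then gives the statement.

**The chaotic block.** Consider the suspension of $G:\mathbb T^2\to\mathbb T^2$, with time coordinate $\theta$ and vector field $Z$. It has a global frame $(Z,E_u,E_s)$, formed from the eigendirections of $G$, such that

$$[Z,E_u]=-\mu E_u,\qquad[Z,E_s]=\mu E_s,\qquad[E_u,E_s]=0.$$

Near the closed orbit through $0\in\mathbb T^2$, there are coordinates $(u,s,\theta)$, with $\theta\in\mathbb R/\mathbb Z$, in which

$$E_u=\partial_u,\qquad E_s=\partial_s,\qquad Z=\mu u\,\partial_u-\mu s\,\partial_s+\partial_\theta.$$

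The map $G$ has a transitive horseshoe that avoids $0$. Let $\Lambda$ be its suspension.

Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $u=s=0$, and supported in the coordinate neighborhood away from $\Lambda$. Take it to be a nonincreasing function of $\log(u^2+s^2)$ that varies so slowly that $(\mu+\eta)|u\,\partial_u\chi|\le\eta$. Put

$$F=Z-mE_u,\qquad m=(\mu+\eta)\chi u.$$

In the frame $(F,E_u,E_s)$, the linearized flow of $F$ is

$$\dot c_0=0,\qquad\dot c_u=(\mu-\partial_um)c_u-(\partial_sm)c_s,\qquad\dot c_s=-\mu c_s,$$

and $-\eta\le\mu-\partial_um\le\mu+\eta$. Thus the plane field $\mathcal H'=\operatorname{span}(F,E_u)$ is invariant and has the following property.

**(P)** *Vectors in $\mathcal H'$ shrink no faster than $e^{-\eta t}$, the quotient by $\mathcal H'$ contracts as $e^{-\mu t}$, and volumes grow no faster than $e^{\eta t}$.*

Near the closed orbit, the flow is

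$$\dot u=-\eta u,\qquad\dot s=-\mu s,\qquad\dot\theta=1,$$

and $\mathcal H'=\ker(ds+\mu s\,d\theta)$. Remove the solid torus $u^2+s^2<\tau^2$, where $\tau<1/8$ is so small that $\chi=1$ near its closure. The remaining compact manifold $N$ contains $\Lambda$. The flow leaves $N$ transversally through its boundary, so $N$ is backward invariant.

**The outer flow.** In cylindrical coordinates $(r,\theta,z)$ on $\mathbb R^3$, with $\theta\in\mathbb R/\mathbb Z$, consider

$$\dot r=(1-c(z))a(r)-c(z)\eta r/2,\qquad\dot\theta=-1,\qquad\dot z=-\mu z+\beta(r)b(z).$$

The four functions are smooth and are chosen as follows.

- The function $a$ satisfies $|a'|\le\eta$. It equals $\eta r$ near $0$, equals $\eta(r-2)$ for $|r-2|\le1/2$, and equals $-\eta r/2$ for large $r$.
- The function $c$ takes values in $[0,1]$. It equals $0$ for $|z|\le5/2$ and $1$ for $|z|\ge3$.
- The function $\beta$ takes values in $[0,1]$. It equals $1$ for $|r-2|\le1/4$ and $0$ for $|r-2|\ge1/2$.
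- The function $b$ is odd and supported in $|z|<2$. It satisfies $b(z)=2\mu z$ for $|z|\le1/4$, $b(z)>\mu z$ for $0<z\le1$, and $b'(z)\le0$ for $z\ge1$.

This field is linear and Hurwitz outside a ball. Its only fixed point is the origin, with eigenvalues $\eta\pm2\pi i$ and $-\mu$. Put $\varrho=r-2$. Near the circle $\varrho=z=0$,

$$\dot\varrho=\eta\varrho,\qquad\dot z=\mu z,\qquad\dot\theta=-1.$$

Remove the solid torus $\varrho^2+z^2<\tau^2$. Divide the rest into $N'=\{|z|\ge2\}$ and the remaining part $O$, where $|z|\le2$.

The set $N'$ is backward invariant. On it, the planes $\mathcal H'=\ker dz$ are invariant and satisfy (P).

The set $O$ is forward invariant, and on it the line field $\mathbb R\partial_z$ is invariant. Vectors in the quotient by this line field shrink no faster than $e^{-\eta t}$ and grow no faster than $e^{\eta t}$. The growth rate of $\partial_z$ is $-\mu+\beta b'$, which exceeds $-\mu$ only where $|\varrho|\le1/2$ and $|z|\le1$.

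Orbits in $O$ spend a uniformly bounded time in this region. While $|\varrho|\le\tau/2$, we have $|z|\ge\tau/2$, and $|z|$ increases at a speed bounded below until it exceeds $1$. It cannot return below $1$ during this phase. Once $|\varrho|\ge\tau/2$, the orbit leaves the strip $|\varrho|\le1/2$ in bounded time and never returns.

Hence, on $O$ and up to a constant factor, $\partial_z$ contracts at least as fast as $e^{-\mu t}$. Volumes grow no faster than $e^{(2\eta-\mu)t}\le e^{\eta t}$.

**Gluing.** Attach $N$ to $O$ by $(u,s,\theta)=(\varrho,z,\theta)$ on the boundary tori. The flow leaves $N$ and enters $O$ transversally, so flow collars give a smooth manifold with a smooth vector field $f$.

This manifold is $\mathbb R^3$. Indeed, $O\cup N'\cup\{\infty\}$ is a solid torus in which the $\theta$-circles of the boundary bound discs. The manifold $N$ is the exterior of the figure-eight knot, and its $\theta$-circles are meridians; see [10].

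To check the framing, write $G$ as the product of the two elementary positive shears. Both preserve the positive quadrant of directions, which contains the unstable eigendirection. Filling along the $\theta$-circles therefore gives the open book whose monodromy is the product of the two corresponding Dehn twists, with no boundary twist. This is a plumbing of two Hopf bands, so the filled manifold is $S^3$.

By the disc theorem [11, Chapter 8], the diffeomorphism with $S^3$ can be chosen to be the identity near $\infty$. We obtain a vector field on $\mathbb R^3$ with property 1. The metrics used above agree with the Euclidean metric outside a compact set, so all estimates persist up to constants.

On the gluing torus, $\partial_z$ is transverse to $\mathcal H'$. To see this, write $(u,s)=(\varrho,z)=\tau(\cos\phi,\sin\phi)$. The plane $\operatorname{span}(f,\partial_z)$ is $\ker(d\varrho+\eta\varrho\,d\theta)$. The two defining forms restrict on the torus to

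$$\tau(\cos\phi\,d\phi+\mu\sin\phi\,d\theta),\qquad\tau(-\sin\phi\,d\phi+\eta\cos\phi\,d\theta).$$

Their determinant is $\tau^2(\eta\cos^2\phi+\mu\sin^2\phi)>0$. The two planes therefore meet only along $\mathbb Rf$, and $\partial_z\notin\mathcal H'$. On the boundary of $N'$, transversality is obvious. In both places it is uniform.

**The splitting.** We use an elementary fact about a triangular linear equation with diagonal transition matrices $\Phi_1,\Phi_2$ and bounded coupling $B$. The slope $\Gamma$ of a complement to the invariant subspace evolves by

$$\Gamma(t)=\Phi_1(t,t_0)\Gamma(t_0)\Phi_2(t_0,t)+\int_{t_0}^t\Phi_1(t,t')B(t')\Phi_2(t',t)\,dt'.$$

Suppose $|\Phi_1(t,t')|\,|\Phi_2(t',t)|$ decays exponentially in one direction of time. Then bounded slopes remain bounded under transport in that direction. On a complete orbit, taking $t_0$ at infinity gives an invariant complement with bounded slope.

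Define $\mathcal V=\mathbb R\partial_z$ on $O$, and transport it backward into $N\cup N'$. On orbits that never leave $N$, let $\mathcal V$ be the invariant complement of $\mathcal H'$. By (P) and the fact above, applied in backward time, $\mathcal V$ is uniformly transverse to $\mathcal H'$ on $N\cup N'$.

Thus, on each of the three blocks and up to constants, $\mathcal V$ contracts at least as fast as $e^{-\mu t}$, and the quotient by $\mathcal V$ shrinks no faster than $e^{-\eta t}$. An orbit changes blocks at most once. These estimates therefore hold globally, as does the volume estimate in property 3.

Apply the same fact in forward time, in an orthonormal frame adapted to $\mathcal V$. It gives an invariant complement $\mathcal H$ with bounded slope, so (3) holds for every $\lambda\in(\eta,\mu)$. The storage (4) is smooth. It is constant outside a ball because $f$ is linear there. This proves property 2.

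Finally, the flow on $\Lambda$ is unchanged, and $\Lambda$ is the $\omega$-limit set of one of its points. Backward orbits in $N$ are bounded, so $N\subset\mathcal S$ by Theorem 1. This proves property 4. $\blacksquare$

## VI. Connections with the literature

### A. Constant cones and inertial manifolds

Reduction by an indefinite quadratic form goes back to R. A. Smith [12]. The growth condition in part 1 of Theorem 1 is the analog of his notion of an amenable solution. Anikushin [4] constructs inertial manifolds and foliations from such forms in Banach spaces. His forms may depend on an external driving variable, but they are constant on the state space and act on differences of solutions. The strong cone condition of Kostianko and Zelik [13] allows a state-dependent rate with a fixed cone. In the present paper the rate is fixed and the cones are unrestricted.

For constant $P$, Theorem 1 gives alternative (a) without a volume condition. Let $\Delta(t)$ be the difference of two solutions in $\mathcal S$, and take $\lambda'$ slightly larger than $\lambda$. The incremental inequality of [1] shows that $e^{2\lambda't}\Delta^TP\Delta$ is nonincreasing. By (7), it tends to zero as $t\to-\infty$. Hence $\Delta^TP\Delta\le0$. Since $P$ is positive definite on $\mathcal V_w$, Case 2 cannot occur.

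### B. Dominated splittings and slow manifolds

Bonatti and Crovisier [3] characterize the compact partially hyperbolic sets that lie in a center manifold by the absence of strong connections. Theorem 2 instead assumes only estimates on the linearized flow, and it produces a global manifold. The Lorenz example shows why those estimates must be imposed on the whole space.

The equation $f(x)\in\mathcal H_x$ is familiar in model reduction. Maas and Pope [14] use it with an eigenspace of the Jacobian in place of $\mathcal H_x$. Mease, Topcu, Aykutluğ and Maggia [15] use it, with finite-time Lyapunov subspaces, as a necessary condition for locating a postulated center manifold. Theorems 1 and 2 give conditions under which the exact equation does define an attracting manifold. Theorem 3 shows that its solution set can otherwise have interior.

### C. Contraction of volumes

Contraction of $k$-volumes bounds the Hausdorff dimension of compact invariant sets by $k$ [8], [16]. It is studied in control theory as $k$-contraction [17]. For $k=2$, it excludes closed orbits under suitable assumptions on the domain [16]. For $k=3$, it is compatible with chaos. The covering estimate in Theorem 2 belongs to this theory. What is new is Theorem 1, which turns the resulting bound on dimension into a manifold of dimension $p$.

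## VII. Tests and a simple example

### A. Testing the volume condition

Two sufficient conditions for (5) are convenient.

The first is pointwise. Suppose that the $p+1$ largest eigenvalues of $\frac12(\partial f+\partial f^T)$ have sum at most $-\delta$ everywhere. Then the volume bound in (5) holds with $C_1=1$ [16], and it remains to check $\delta>d\lambda$. For $p=n-1$, the hypothesis is simply $\operatorname{div}f\le-\delta$.

The second uses only inequalities of the form (2).

**Corollary 2.** Let $1\le p\le n-1$, and let (1) have a uniformly continuous Jacobian. Suppose that it is strictly $p$-dominant with rates $\lambda\ge0$ and $\lambda'$, and strictly $0$-dominant with rate $-\alpha$. The three storages may differ. If

$$\lambda'>p\alpha+d\lambda, \tag{14}$$

with $d$ as in Theorem 2, then alternative (a) holds.

*Proof.* Proposition 1 with rate $-\alpha$ gives $\sigma_1(\partial\psi^t)\le Ce^{\alpha t}$. With rate $\lambda'$, it gives a subspace of codimension $p$ on which $\partial\psi^t$ has norm at most $Ce^{-\lambda't}$. The min–max principle then gives $\sigma_{p+1}(\partial\psi^t)\le Ce^{-\lambda't}$. So (5) holds with $\delta=\lambda'-p\alpha$. $\square$

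### B. A storage in closed form

For $f\in C^2$, put

$$J=\tfrac12(\partial f+\partial f^T)+\lambda I,\qquad R=\tfrac12(\partial f-\partial f^T).$$

With $P=-J$, inequality (2) becomes

$$2J^2+\dot J+JR-RJ\ge\varepsilon I. \tag{15}$$

The system is therefore strictly $p$-dominant if (15) holds and $J$ has $p$ positive and $n-p$ negative eigenvalues everywhere. The left side of (15) is a shifted version of Haller's strain acceleration tensor [18]. Together with the first test above, (15) gives a pointwise criterion for a global slow manifold in terms of $f$ and its first two derivatives.

### C. Example

On $\mathbb R^3$, consider damping along a direction that turns with the state:

$$\dot x=-\nu(x)\nu(x)^Tx+g(x),\qquad|\nu(x)|=1.$$

Put $\langle x\rangle=1+|x|$. Assume that $\nu$ and $g$ are $C^2$, that $|g(0)|\le1$, and that

$$\langle x\rangle|\partial\nu|+\langle x\rangle^2|\partial^2\nu|+|\partial g|+\langle x\rangle|\partial^2g|\le\kappa\le1.$$

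Then $\partial f=-\nu\nu^T+O(\kappa)$, $|f|\le2\langle x\rangle$, and $|\partial^2f|=O(\kappa/\langle x\rangle)$.

For $\lambda=1/4$, the eigenvalues of $J$ are $\frac14,\frac14,-\frac34$ up to $O(\kappa)$, while $\dot J$ and $R$ are $O(\kappa)$. Also $\operatorname{div}f=-1+O(\kappa)$. For all $\kappa$ below an absolute constant, (15) holds and $\sup\operatorname{div}f<-3\lambda$. The system then has an attracting invariant surface diffeomorphic to the plane, and Corollary 1 applies.

The total rotation of $\nu$ is unrestricted, since $\nu$ may turn slowly as a function of $\log\langle x\rangle$. Suppose that $\nu$ takes three orthonormal values on three open sets on which $g$ is constant. Then $-I/3$ is in the convex hull of the Jacobians. A constant storage would have to satisfy $2(\lambda-\frac13)P\le-\varepsilon I$, which is impossible for indefinite $P$. So no constant storage of inertia $2$ exists at any rate.

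## VIII. Interconnections

Consider open systems

$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad u_i\in\mathcal U_i,$$

where $f_i$ and $h_i$ are $C^1$ with bounded derivatives. Call the $i$-th system *strictly differentially $p_i$-dissipative with rate $\lambda$ and supply $s_i$* if there are $\varepsilon>0$ and a bounded $C^1$ storage $P_i(x_i)$ of inertia $p_i$ such that

$$\frac d{dt}\big(\delta x_i^TP_i\delta x_i\big)+2\lambda\,\delta x_i^TP_i\delta x_i+\varepsilon|\delta x_i|^2\le s_i(\delta y_i,\delta u_i)$$

along all solutions of the prolonged system with inputs in $\mathcal U_i$.

Let $u=Hy$ be an interconnection whose inputs lie in the sets $\mathcal U_i$ at every state. Say that it has a *certificate of degree $p$ and rate $\lambda$* if its components are dissipative in this sense, with $\sum_ip_i=p$ and

$$\sum_is_i\big(\delta y_i,(H\delta y)_i\big)\le0\qquad\forall\delta y.$$

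The passivity and small-gain conditions of [1] are special cases.

**Corollary 3.** Let $1\le p\le n-1$, where $n$ is the order of the closed loop. If the interconnection has a certificate of degree $p$ and rate $\lambda\ge0$, then Theorem 1 applies to it. Suppose in addition that its Jacobian is uniformly continuous, and that it has certificates of degree $p$ and rate $\lambda'$, and of degree $0$ and rate $-\alpha$, satisfying (14). Then it has a global slow manifold of dimension $p$, and the conclusions of Corollary 1 hold.

*Proof.* As in [1, Theorem 4], adding the component inequalities gives (2) for $P=\operatorname{diag}(P_i)$. Apply Theorem 1 and Corollary 2. $\square$

## IX. Conclusion

For globally Lipschitz systems, a bounded state-dependent storage with a constant nonnegative rate always determines an attracting slow set. That set is either a manifold of the expected dimension or has at least one more dimension, and both cases occur. Under the assumptions of Theorem 2, a volume estimate selects the first case. The low-dimensional conclusions of dominance theory then hold without a constant cone.

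Several questions remain. We have not shown that the margin $d\lambda$ is optimal for fixed $\lambda>0$. For $p\ge3$, we have not determined whether the contractible manifold $\mathcal S$ is always homeomorphic to $\mathbb R^p$. Finally, estimate (9) compares contraction rates along two different orbits, so the proof does not extend as it stands to a state-dependent rate $\lambda(x)$.
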